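# REOPTIMIZING SEPARABLE CONVEX FUNCTIONS ONLINE OVER A FINITE JUMP SYSTEM

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $(E,\mathcal F)$ be a finite jump system with $n=|E|\ge2$. Separable convex functions $w_1,w_2,\dots$, fixed in advance, are revealed one at a time, and a point $x_t\in\mathcal F$ must be chosen before $w_{t+1}$ is known. Changes of the point are measured in the unweighted $\ell_1$-norm. If the one-variable terms of the functions are nonnegative and we pay $w_t(x_t)$ plus the change, a randomized algorithm comes within a factor $O(\log n)$ of the offline optimum. This factor is best possible, and it depends neither on the ranges of the coordinates nor on the slopes of the functions. Given a membership oracle for $\mathcal F$, each round takes polynomial time. If instead $x_t$ must minimize $w_t$ and we pay only for changes, the best factor is polynomial in $n$: for randomized algorithms it is $O(n^4\log n)$ and $\Omega(n^{1/8}/\sqrt{\log n})$. A polynomial lower bound holds even for maintaining a minimum-weight base of a transversal matroid.

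## 1. Introduction

Jump systems, due to Bouchet and Cunningham [6], include matroids, delta-matroids, integral polymatroids and the degree sequences of the subgraphs of a graph. Ando, Fujishige and Naitoh [1] showed that a greedy algorithm carries any point of a finite jump system $(E,\mathcal F)$ to a minimizer of a given separable convex function, and that the number of changes is at most

$$N=\sum_{e\in E}\{u(e)-l(e)\},\qquad u(e)=\max_{x\in\mathcal F}x(e),\quad l(e)=\min_{x\in\mathcal F}x(e). \tag{1.1}$$

Since its starting point is arbitrary, their algorithm can be run again whenever the objective changes. We ask how many changes are needed over a whole sequence of objectives, compared with a planner who knows the sequence. With $n=|E|$, there are two answers.

1. Suppose that objective values and changes are both paid for, and that the one-variable terms of the objectives are nonnegative. Then the best randomized competitive ratio over all finite jump systems is $\Theta(\log n)$ (Theorem 6.1). The number $N$ does not enter the ratio.
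2. Suppose that every solution must be exactly optimal. Then the best ratio is $n^{\Theta(1)}$, with or without randomization (Theorems 7.1 and 7.2). The lower bound needs only linear objectives on polymatroids or, with a smaller exponent, on transversal matroids.

For general convex requests in a real normed space the best ratio is linear in the dimension [2, 11, 19]. These results do not apply directly to jump systems, which may even miss integral points of their convex hulls. The closest work on the first problem treats two special settings.

For matroid bases with linear costs, Buchbinder, Chen, Naor and Shamir [10] obtained the ratio $O(\log n)$ with fractional solutions. Gupta, Talwar and Wieder [14] obtained $O(\log n\log r)$ with integral solutions, where $r$ is the rank; see also [8]. For the real simplex with monotone separable convex costs, Bansal and Coester [3] obtained $O(\log n)$. Both [3] and [14] allow the price of a change to depend on the coordinate, which we do not. For equal prices, Theorem 6.1 gives a single logarithm with integral solutions, arbitrary ranges, nonmonotone costs and any finite jump system.

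Competitive bounds on the number of changes are known for maintaining *approximately* optimal spanning trees and other structures [4, 13]. We know of no earlier polynomial lower bound for randomized exact reoptimization on a fixed matroid or polymatroid.

Several ingredients come from earlier work. Distances from jump systems to boxes were studied by Lovász [18], and the lemmas of Section 2 are in that spirit. Maintaining a box that contains a feasible point corresponds to maintaining a spanning set in [14]. Steps 2 and 3 of our algorithm adapt the rate variables of [3]. Doubling weights on a violated set goes back to Clarkson [12], and exponential clocks were used for online rounding in [9]. We avoid a second logarithm by making the clock rates dominate the *square* of a deficiency function, so that the deficiency decays as in Kingman's coalescent [17]. The lower bound combines the random signs familiar from convex body chasing [7] with a grid carrying long paths in many directions, a device that also occurs in [15].

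## 2. Definitions

Let $n=|E|\ge2$. We write $\|\cdot\|$ for the $\ell_1$-norm and $\alpha_+=\max\{\alpha,0\}$. A *step* is a vector of $\mathbf Z^E$ of norm one, and $S$ is the set of the $2n$ steps. A step $s$ *leads from $x$ to $y$* if $\|x+s-y\|<\|x-y\|$. For a nonempty finite $\mathcal F\subseteq\mathbf Z^E$, the pair $(E,\mathcal F)$ is a *finite jump system* if the following holds.

**(2-SA)** If $x,y\in\mathcal F$, a step $s$ leads from $x$ to $y$, and $x+s\notin\mathcal F$, then $x+s+s'\in\mathcal F$ for some step $s'$ leading from $x+s$ to $y$.

Let $\Lambda=\{x\in\mathbf Z^E\mid l\le x\le u\}$. A function $w(x)=\sum_e w_e(x(e))$ on $\Lambda$ is *separable convex* if each $w_e$ is real-valued and convex on the integers of $[l(e),u(e)]$.

A point $x_0\in\mathcal F$ is given. In round $t=1,\dots,T$ an online algorithm receives a separable convex $w_t$ and chooses $x_t\in\mathcal F$. We consider two problems:

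$$\mathbf P_1:\quad\text{Minimize }\sum_t\{w_t(x_t)+\|x_t-x_{t-1}\|\},\quad\text{where each }w_t\ge0\text{ on }\Lambda; \tag{2.1}$$

$$\mathbf P_2:\quad\text{Minimize }\sum_t\|x_t-x_{t-1}\|\quad\text{subject to }w_t(x_t)=\min_{x\in\mathcal F}w_t(x)\text{ for all }t. \tag{2.2}$$

An algorithm is *$\alpha$-competitive* if, for every sequence of functions fixed in advance, its expected cost is at most $\alpha$ times the offline minimum. No additive constant is allowed.

We use the following known results.

**Theorem 2.1:** *Let $w$ be separable convex and $(E,\mathcal F)$ a finite jump system.*

(a) ([1, Corollary 4.2]) *If $x\in\mathcal F$ and $w(x)\le w(x')$ for all $x'\in\mathcal F$ with $\|x'-x\|\le2$, then $x$ minimizes $w$ over $\mathcal F$.*

(b) ([20]) *Given a point of $\mathcal F$, a membership oracle for $\mathcal F$ and a value oracle for $w$, a minimizer can be found in time polynomial in $n$ and $\log(N+2)$.* □

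For $s\in S$ let $x[s]$ be the inner product of $x$ and $s$. A *box* is a vector $b\in\mathbf Z^S$ with $b[s]+b[-s]\ge0$ for all $s$. It stands for the nonempty set $\{x\in\mathbf Z^E\mid x[s]\le b[s]\ (s\in S)\}$, so that $b\le b'$ means inclusion. We regard a point as a box and write $\vee,\wedge$ for the componentwise maximum and minimum. Put

$$\operatorname{dist}(x,b)=\sum_{s\in S}(x[s]-b[s])_+,\qquad d(b)=\min_{x\in\mathcal F}\operatorname{dist}(x,b). \tag{2.3}$$

A point attaining this minimum is *nearest* to $b$. The function $d$ is nonincreasing, and $|d(b)-d(b')|\le\|b-b'\|$. A step $s$ is *useful* for $b$ if raising $b[s]$ by one lowers $d(b)$.

A separable convex function is a combination of distances to nested boxes. Let $x^\circ$ minimize $w$ over $\Lambda$. For $\theta\ge0$ let $a^\theta\subseteq\Lambda$ be the box whose side in coordinate $e$ consists of the integers reachable from $x^\circ(e)$ by unit moves that each raise $w_e$ by at most $\theta$. These boxes increase with $\theta$. By convexity, $\operatorname{dist}(x,a^\theta)$ counts the increments exceeding $\theta$ between $x^\circ$ and $x$. Hence

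$$w(x)=w(x^\circ)+\int_0^\infty\operatorname{dist}(x,a^\theta)\,d\theta\qquad(x\in\Lambda). \tag{2.4}$$

**Lemma 2.2:** *If $x\in\mathcal F$ and $d(b)=0$, then $b$ contains a point $x'\in\mathcal F$ with $\|x'-x\|\le2\operatorname{dist}(x,b)$.*

Proof: Let $z\in\mathcal F$ lie in $b$. If $x[s]>b[s]$, then $-s$ leads from $x$ to $z$ and lowers the distance to $b$ by one. No step leading to $z$ raises this distance. Apply (2-SA) and repeat. □

**Lemma 2.3:** *Let $b^1\le\dots\le b^m$ be boxes and $\alpha_1,\dots,\alpha_m>0$. The minimizers of $\sum_k\alpha_k\operatorname{dist}(\cdot,b^k)$ over $\mathcal F$ are exactly the points that are nearest to every $b^k$. In particular, such points exist.*

Proof: A move from an integral point $z$ to $z+s$ changes the distance to $b^k$ by $+1$ if $z[s]\ge b^k[s]$, by $-1$ if $z[-s]>b^k[-s]$, and by $0$ otherwise. Each of the two conditions holds for an initial interval of indices $k$, and they cannot both hold for $k=1$. The vector of the $m$ changes therefore has the form $\pm(1,\dots,1,0,\dots,0)$.

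A sum of two such vectors has no two entries of opposite signs. Hence a move of length at most two that lowers one of the distances lowers the weighted sum. By Theorem 2.1(a), a minimizer of the sum minimizes each distance. The converse is clear. □

**Lemma 2.4:** *If $b\le b'$ are boxes and $s$ is useful for $b'$, then $s$ is useful for $b$.*

Proof: Obtain $b''$ from $b'$ by raising entry $s$ by one, and let $x$ be nearest to $b$, $b'$ and $b''$. Since $d(b'')<d(b')$, we have $x[s]>b'[s]\ge b[s]$. Thus raising $b[s]$ brings $b$ closer to $x$. □

Call $G\subseteq\mathcal F$ an *optimal set* if it is the set of minimizers over $\mathcal F$ of a separable convex function. The set $\mathcal F$ itself is one.

**Lemma 2.5:** *Let $G$ be an optimal set and $b$ a box with $\operatorname{dist}(y,b)>n^2$ for all $y\in G$. Then there are $x\in G$ and $P\subseteq S$ with $1\le|P|\le n$ such that $x[s]>b[s]$ for $s\in P$ and*

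$$\sum_{s\in P}(y[s]-b[s])\ge|P|\qquad(y\in G). \tag{2.5}$$

*For $G=\mathcal F$, such a set $P$ is found by one separable convex minimization.*

Proof: Theorem 2.1(a) also holds with $G$ in place of $\mathcal F$. To see this, add to the objective a large multiple of a function defining $G$.

Let $x$ minimize $Q(x)=\sum_s(x[s]-b[s])_+^2$ over $G$. At most $n$ of the excesses $x[s]-b[s]$ are positive, so the largest exceeds $n$, and some $h\in\{1,\dots,n\}$ is not an excess. Let $P$ be the set of steps whose excess is greater than $h$.

Suppose that $x'\in G$, $\|x'-x\|\le2$ and $\sum_{s\in P}x'[s]<\sum_{s\in P}x[s]$. Then $x'$ equals $x-s$ or $x-s+s'$ with $s\in P$ and $s'\notin P$. The step $-s$ lowers $Q$ by at least $2h+1$, and the step $s'$ raises it by at most $2h-1$. This contradicts the choice of $x$. Therefore $x$ minimizes $\sum_{s\in P}y[s]$ over $y\in G$, which gives (2.5). □

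## 3. A Randomized Greedy Algorithm

We first treat objectives $\operatorname{dist}(\cdot,a_t)$ with boxes $a_t\subseteq\Lambda$. Section 6 reduces $\mathbf P_1$ to this case. Put

$$D=2n^2,\qquad\delta=\frac1{2nD},\qquad L=\lceil\log_2(4nD^3)\rceil=O(\log n). \tag{3.1}$$

A *segment* is a pair $g=(s,j)\in S\times\mathbf Z$, and $s$ is its *direction*. It *belongs to* a box $b$ if $j\le b[s]$. For a finite set $H$ of segments, the box $b\oplus H$ is obtained by raising each $b[s]$ by the number of segments of $H$ with direction $s$. Define

$$W(b)=\{(s,j)\mid b[s]<j\le b[s]+D\},\qquad\rho_b(H)=d\big(b\oplus(W(b)\setminus H)\big)\quad(H\subseteq W(b)). \tag{3.2}$$

The algorithm keeps a box $b$ near $\mathcal F$, and integers $r[s]\ge0$ that control how fast $b$ grows. It covers the remaining distance to $\mathcal F$ by segments chosen greedily in a random order. For this purpose each segment has a *rate* $\lambda_g\ge0$ and a *clock* $\tau_g\in(0,\infty]$. We write $\lambda(H)=\sum_{g\in H}\lambda_g$ and $r(P)=\sum_{s\in P}r[s]$. An exponential variable of rate zero equals $\infty$.

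**A randomized greedy algorithm**

**Input:** $(E,\mathcal F)$, a point $x_0\in\mathcal F$, and boxes $a_1,a_2,\ldots\subseteq\Lambda$, one per round.

**Output:** points $x_1,x_2,\ldots\in\mathcal F$.

**Step 0:** Put $b\leftarrow x_0$, $r\leftarrow0$, $\lambda\leftarrow0$ and $\tau\leftarrow\infty$. In round $t$ perform Steps 1–6 with $a=a_t$.

**Step 1:** For each $s$ put $b[s]\leftarrow\max\{b[s],-a[-s]\}$. (Now $b$ meets $a$.)

**Step 2:** For each $s$ put $r[s]\leftarrow\big(r[s]-2(b[s]-a[s])_+\big)_+$. Then put $b\leftarrow b\wedge a$.

**Step 3:** If $d(b)>D$, repeat the following until $d(b)\le n^2$. Take $P$ from Lemma 2.5 with $G=\mathcal F$ and put $R\leftarrow r(P)+|P|$. For each $s\in P$ add $r[s]+\lfloor R/|P|\rfloor$ to both $b[s]$ and $r[s]$.

**Step 4:** For every segment $g$ that belongs to $b$ or does not belong to $a$, put $\lambda_g\leftarrow0$ and $\tau_g\leftarrow\infty$.

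**Step 5:** While some $H\subseteq W(b)$ has $\lambda(H)<\rho_b(H)^2$, choose one by a fixed rule and put $\lambda_g\leftarrow2\lambda_g+\delta$ for all $g\in H$. Let $\mu_g$ be the total increase of $\lambda_g$ in this step. Draw fresh independent exponential variables $\eta_g$ of rates $\mu_g$, and put $\tau\leftarrow\tau\wedge\eta$.

**Step 6:** Scan the segments that have finite clocks and do not belong to $b$, in increasing order of their clocks. Enlarge a copy of $b$ by each of them in turn, and let $U$ be the set of those at which $d$ decreases. Put $q\leftarrow b\oplus U$. Among the points of $\mathcal F$ in $q$, output one closest to $x_{t-1}$ as $x_t$.

(End)

**Remark 3.1:** The variables $b$, $r$ and $\lambda$ depend only on the input. Hence, at the end of every round, the clocks are independent exponential variables with rates $\lambda_g$. The finite ones are distinct with probability one. □

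## 4. Validity of the Algorithm

In running times we count arithmetic operations, oracle calls and draws of uniform or exponential variables.

**Theorem 4.1:** *Every round can be carried out in time polynomial in $n$ and $\log(N+2)$. At its end $d(b)\le D$, $d(q)=0$, the rates vanish outside $W(b)$, and*

$$\lambda(H)\ge\rho_b(H)^2\qquad(H\subseteq W(b)). \tag{4.1}$$

*At all times $\lambda_g=\delta(2^{\ell_g}-1)$ for an integer $\ell_g$ with $0\le\ell_g\le L$.*

We call $\ell_g$ the *level* of $g$. The proof uses the following lemma.

**Lemma 4.2:** *If $d(b)\le D$, $y\in\mathcal F$ and $H\subseteq W(b)$, then at least $\rho_b(H)$ segments of $H$ belong to $y$.*

Proof: Let $Y$ be the set of segments of $W(b)$ that belong to $y$, and let $x$ be nearest to both $b$ and $b\vee y$. Then $x[s]\le\max\{b[s],y[s]\}$ and $x[s]\le b[s]+D$ for all $s$. Thus $x$ lies in $b\oplus Y$, and

$$\rho_b(H)\le d\big(b\oplus(Y\setminus H)\big)\le|Y\cap H|.\qquad\square$$

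Proof of Theorem 4.1: Step 1 ensures that $b\wedge a$ is a box. Since $a\subseteq\Lambda$, Steps 1–3 preserve the inequality $b[s]-r[s]\ge\min_{y\in\mathcal F}y[s]$. When $s\in P$ in Step 3, we also have $b[s]<\max_{y\in\mathcal F}y[s]$, and so $r[s]<N$. The new value of $r[s]$ is at least $2r[s]+1$. Step 3 therefore ends after $O(n\log(N+2))$ repetitions, and afterwards $d(b)\le D$.

Suppose that $(s,j)$ keeps a positive rate in Step 4. At the start of the round we had $b[s]<j\le\min\{a[s],b[s]+D\}$. Then Steps 1–3 leave $b[s]$ at least as large as it was, so $(s,j)$ is still in $W(b)$.

Each set $H$ in Step 5 is nonempty by Lemma 4.2, and the levels of its members rise by one. Before this rise $\lambda_g<D^2$, so $2^{\ell_g}\le2nD^3$. Hence no level exceeds $L$, and Step 5 ends with (4.1) after at most $2nDL$ repetitions.

By Lemma 2.4, $\rho_b$ is supermodular. It is also nonnegative and nondecreasing, so $\rho_b^2$ is supermodular. A set $H$ can thus be found in polynomial time by minimizing the submodular function $\lambda-\rho_b^2$ [16]. Values of $d$ are computed by Theorem 2.1(b).

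Apply (4.1) to the segments of $W(b)$ of rate zero. It shows that $d$ is zero at the end of the scan in Step 6, whence $|U|=d(b)$. By Lemma 2.4 each member of $U$ still lowers $d$ when the segments outside $U$ are omitted. Hence $d(q)=0$. Finally, $x_t$ is found by minimizing $(N+1)\operatorname{dist}(x,q)+\|x-x_{t-1}\|$ over $x\in\mathcal F$. □

## 5. Properties of the Algorithm

Fix points $y_1,\dots,y_T\in\mathcal F$, put $y_0=x_0$, and let

$$C=\sum_t\{\|y_t-y_{t-1}\|+\operatorname{dist}(y_t,a_t)\}. \tag{5.1}$$

This section proves the following estimate.

**Theorem 5.1:** $\displaystyle\mathbf E\sum_t\{\|x_t-x_{t-1}\|+\operatorname{dist}(x_{t-1},a_t)\}=O(LC)$.

In round $t$, let $b,b^1,b^2,b'$ be the box at the start and after Steps 1, 2 and 3. Put $p_t=\|b^1-b\|$ and $v_t=\|b'-b^2\|$. Let $k_t$ be the sum of $\rho_{b'}(H)$ over the repetitions of Step 5, and put $m_t=\sum_g\mu_g$. Denote by $b^*$ the box after the last round.

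The next three lemmas use nonnegative potentials that are initially zero and depend on a point $y$. This point moves from $y_{t-1}$ to $y_t$ at the start of round $t$.

**Lemma 5.2:** $d(b^*)+\sum_tp_t\le2C$.

Proof: Use the potential $\operatorname{dist}(y,b)$. The move of $y$ raises it by at most $\|y_t-y_{t-1}\|$. If Step 1 raises $b[s]$, then the term for $s$ falls by at least

$$b^1[s]-b[s]-(b^1[s]-y[s])_+=b^1[s]-b[s]-(y[-s]-a[-s])_+ .$$

So Step 1 lowers the potential by at least $p_t-\operatorname{dist}(y,a)$. Step 2 raises it by at most $\operatorname{dist}(y,a)$, and Step 3 does not raise it. Its final value is at least $d(b^*)$. □

**Lemma 5.3:** $\sum_tv_t\le4LC$.

Proof: Put $z_s=y[s]-b[s]+r[s]$ and use the potential

$$\sum_{s\in S}\ \sum_{i=-1}^{L-2}\big(z_s-2^ir[s]\big)_+. \tag{5.2}$$

A unit move of $y$ raises it by at most $L$. Step 1 does not raise it.

Suppose that Step 2 lowers $b[s]$ to $a[s]$. Afterwards each term for $s$ with $i\ge0$ is at most $(y[s]-a[s])_+$. The same holds for $i=-1$ if $r[s]$ becomes zero. Otherwise that term is unchanged, since $r[s]$ falls twice as much as $b[s]$. Thus Step 2 raises (5.2) by at most $L\operatorname{dist}(y,a)$.

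A repetition of Step 3 leaves every $z_s$ unchanged. For $s\in P$ the new value $r'[s]$ is at least $2r[s]$ and at least $R/(2n)$, so $2^{L-2}r'[s]\ge R$. Comparing the new term $i$ with the old term $i+1$, we see that the terms for $s$ fall in total by at least

$$(z_s-r[s]/2)_+-(z_s-R)_+\ \ge\ \min\{(z_s)_+,R\}-r[s]/2 .$$

By (2.5) we have $\sum_{s\in P}z_s\ge R$. Hence (5.2) falls by at least $R-r(P)/2\ge R/2$, while $b$ grows by at most $r(P)+R\le2R$. The lemma follows. □

**Lemma 5.4:** $\sum_tk_t\le LC$. *Consequently, $\sum_t\sqrt{m_t}\le\sqrt2\,LC$ and $\sum_tm_t/D\le2LC$.*

Proof: Use the sum of $L-\ell_g$ over the segments that belong to $y$ but not to $b$. A unit move of $y$ raises it by at most $L$. In Steps 1–4 the contribution of a segment can rise only if it belongs to $y$ but not to $a$, and there are $\operatorname{dist}(y,a)$ such segments. By Lemma 4.2, a repetition of Step 5 lowers the potential by at least $\rho=\rho_{b'}(H)$. This proves the first inequality.

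The same repetition adds total rate $\lambda(H)+\delta|H|<\rho^2+1\le2\rho^2$, where $1\le\rho\le D$. Hence $m_t\le2k_t^2$ and $m_t\le2Dk_t$. □

The sum of the entries of $b$ starts at zero and is never negative. Therefore

$$\sum_t\|b^1-b^2\|\le\sum_t(p_t+v_t)=O(LC),\qquad\sum_t\|b'-b\|=O(LC). \tag{5.3}$$

We turn to the random part. For a box $b$, clocks $\tau$ and a number $\sigma\ge0$, put

$$b_\sigma=b\oplus\{g\mid g\text{ does not belong to }b,\ \tau_g\le\sigma\}.$$

**Lemma 5.5:** *Initially and at the end of every round, $\mathbf E\,d(b_\sigma)\le1/\sigma$ for all $\sigma>0$.*

Proof: Let $A$ be the set of segments with clocks at most $\sigma$. Let $H$ consist of the segments of $W(b)\setminus A$ whose directions are useful for $b_\sigma=b\oplus A$. By Lemma 2.4, adding all the other segments of $W(b)\setminus A$ does not lower $d$. Thus $\rho_b(H)=d(b_\sigma)$.

Given $A$, the value $d(b_\sigma)$ falls by one at rate $\lambda(H)$ as $\sigma$ grows. By (4.1) this rate is at least $d(b_\sigma)^2$. So $f(\sigma)=\mathbf E\,d(b_\sigma)$ satisfies $f'\le-f^2$, which implies $f(\sigma)\le1/\sigma$. □

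**Lemma 5.6:** *Let $b\le b^+$ and $\tau\ge\tau^+$, and suppose that $d(b_\sigma)=0$ for large $\sigma$. Let the scan of Step 6 produce $U,q$ from $(b,\tau)$ and $U^+,q^+$ from $(b^+,\tau^+)$. Then $b_\sigma\le b^+_\sigma$ for all $\sigma$, and*

$$\|q-q^+\|\le2\|b^+-b\|+2\,|\{g\in U^+\mid\tau_g^+\ne\tau_g\}|. \tag{5.4}$$

Proof: A segment counted in $b_\sigma$ either belongs to $b^+$ or is counted in $b^+_\sigma$. This gives $b_\sigma\le b_\sigma^+$. By Lemma 2.4, every $g\in U^+$ with $\tau^+_g=\tau_g$ is then in $U$. Moreover, $|U|-|U^+|=d(b)-d(b^+)\le\|b^+-b\|$. Since $\|q-q^+\|\le\|b^+-b\|+|U\setminus U^+|+|U^+\setminus U|$, we obtain (5.4). □

Let $(b,\tau)$ and $(b',\tau')$ be the states before and after round $t$. We compare both with the auxiliary state

$$b^+=b\vee b',\qquad\tau^+=\tau\wedge\eta,$$

in which the new clocks are present and the old ones have not been erased. Let $K$ be the set of segments that belong neither to $a$ nor to $b^+$, and put

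$$I_t=|\{g\in U^+\mid\eta_g<\tau_g\}|,\qquad J_t=|\{g\in U^+\cap K\mid\tau_g<\eta_g\}|.$$

Thus $I_t$ counts the members of $U^+$ with $\tau_g^+\ne\tau_g$, and $J_t$ counts those with $\tau_g^+\ne\tau'_g$. Two applications of Lemma 5.6 give

$$\|q-q^+\|+\|q^+-q'\|\le2\|b'-b\|+2I_t+2J_t. \tag{5.5}$$

**Lemma 5.7:** $\mathbf E\sum_t(I_t+J_t)=O(LC)$.

Proof: Exactly $d(b^+_\sigma)$ members of $U^+$ have clocks greater than $\sigma$. Hence $I_t\le|\{g\mid\eta_g\le\sigma\}|+d(b_\sigma^+)$, and $\mathbf EI_t\le\sigma m_t+1/\sigma$ for every $\sigma>0$. It follows that $\mathbf EI_t\le2\sqrt{m_t}$, and Lemma 5.4 bounds the sum.

To bound $J_t$, define

$$\Psi=\int_{1/D}^\infty\mathbf E\,d(b_\sigma)\,\frac{d\sigma}\sigma, \tag{5.6}$$

and define $\Psi^+$ and $\Psi'$ in the same way from the other two states. Below, $\lambda$ denotes the rates before the round.

Claim: $\mathbf EJ_t\le\Psi'-\Psi^++\lambda(K)/D$.

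(Proof of Claim) Segments with $\tau_g\le1/D$ contribute at most $\lambda(K)/D$ to $\mathbf EJ_t$. For $g\in K$ let $\pi_g(\sigma)$ be the probability that $\eta_g>\sigma$ and that the direction of $g$ is useful for the box $b^+_\sigma$ formed without $g$. This event is independent of $\tau_g$. The remaining contribution is therefore

$$\sum_{g\in K}\int_{1/D}^\infty\lambda_ge^{-\lambda_g\sigma}\pi_g(\sigma)\,d\sigma\ \le\ \int_{1/D}^\infty\sum_{g\in K}(1-e^{-\lambda_g\sigma})\pi_g(\sigma)\,\frac{d\sigma}\sigma, \tag{5.7}$$

where we used $ze^{-z}\le1-e^{-z}$.

The last sum is the expected size of the set $Z$ of those $g\in K$ for which $\tau_g\le\sigma<\eta_g$ and whose omission from $b^+_\sigma$ raises $d$. By Lemma 2.4, omitting the members of $Z$ one after another raises $d$ each time. The resulting box contains $b'_\sigma$, because $\tau'_g=\eta_g>\sigma$ on $Z$. Hence $|Z|\le d(b'_\sigma)-d(b^+_\sigma)$, and (5.7) is at most $\Psi'-\Psi^+$. (End of the proof of Claim)

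We next bound $\Psi-\Psi^+$. For an integer $p\ge0$ and a real $m\ge0$ we have

$$\int_{1/D}^\infty\min\{p,1/\sigma\}\frac{d\sigma}\sigma\le p(1+\ln D)\le pL,\qquad\int_0^\infty\min\{\sigma m,1/\sigma\}\frac{d\sigma}\sigma=2\sqrt m. \tag{5.8}$$

[Case 1]: Step 3 does nothing. Then $\|b^+-b\|\le p_t$, so $\mathbf E\|b^+_\sigma-b_\sigma\|\le p_t+\sigma m_t$. Together with Lemma 5.5 this gives

$$\mathbf E\,d(b_\sigma)-\mathbf E\,d(b_\sigma^+)\le\min\{p_t+\sigma m_t,1/\sigma\}.$$

By (5.8), $\Psi-\Psi^+\le Lp_t+2\sqrt{m_t}$.

[Case 2]: Step 3 enlarges the box. It lowers $d$ by more than $D/2$, so $v_t\ge D/2$. By Lemma 5.5, $\Psi-\Psi^+\le\Psi\le D\le2v_t$.

Initially $\Psi=0$, and by Lemma 5.5 and (5.8) its final value is at most $Ld(b^*)$. The rates on $K$ are erased in Step 4, so the sum of $\lambda(K)$ over all rounds is at most $\sum_tm_t$. Summing the Claim now gives

$$\mathbf E\sum_tJ_t\le Ld(b^*)+\sum_t\big(Lp_t+2\sqrt{m_t}+2v_t+m_t/D\big).$$

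This is $O(LC)$ by Lemmas 5.2–5.4. □

Proof of Theorem 5.1: The point $x_{t-1}$ lies in $q$, where $q=x_0$ before the first round. Lemma 2.2 therefore gives $\|x_t-x_{t-1}\|\le2\|q-q'\|$. Also,

$$\operatorname{dist}(x_{t-1},a)\le\|q-q^+\|+\sum_s(q^+[s]-a[s])_+ .$$

The last sum is at most $\sum_s(b^+[s]-a[s])_+$ plus the number of members of $U^+$ that do not belong to $a$. Since $b^2\le a$, the first of these quantities is at most $\|b^1-b^2\|+v_t$. The second is at most $I_t+J_t$. The theorem follows from (5.3), (5.5) and Lemma 5.7. □

## 6. The Main Result

**Theorem 6.1:** *For every finite jump system on $n\ge2$ coordinates, Problem $\mathbf P_1$ has a randomized $O(\log n)$-competitive algorithm, with an absolute implied constant. Given membership and value oracles, it spends time polynomial in $n$ and $\log(N+2)$ per round. For each $n$ there is a finite jump system on which every randomized algorithm has ratio $\Omega(\log n)$.*

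Proof: Represent $w_t$ by boxes $a_t^\theta$ as in (2.4). Draw $\theta_t$ uniformly from $[0,1]$, independently of everything else, and give $a_t^{\theta_t}$ to the algorithm of Section 3. Let $x_1,x_2,\dots$ be its outputs, and put

$$h_t=\int_0^1\operatorname{dist}(x_{t-1},a_t^\theta)\,d\theta,\qquad\bar w_t(x)=\int_1^\infty\operatorname{dist}(x,a_t^\theta)\,d\theta .$$

Our answer $z_t$ in round $t$ is a minimizer of $\bar w_t$ over $\mathcal F$ that is closest to $x_{t-1}$.

If $z$ is any such minimizer, every point of the box $a_t^1\vee z$ has $\bar w_t$-value at most $\bar w_t(z)$. Lemma 2.2 applied to this box gives

$$\|z_t-x_{t-1}\|\le2\operatorname{dist}(x_{t-1},a_t^1)\le2h_t. \tag{6.1}$$

Only (6.1) and the minimality of $\bar w_t(z_t)$ are used below. In computing, we may therefore take for $z_t$ a point of $\mathcal F$ in $a_t^1\vee z$ closest to $x_{t-1}$. The boxes are found by binary search, and the values of $\bar w_t$ follow from those of $w_t$ and from $a_t^1$. The time bound now follows from Theorems 2.1(b) and 4.1.

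Let $y_1,\dots,y_T$ be an offline optimum, of cost $\mathrm{OPT}$. From (2.4), (6.1) and $\bar w_t(z_t)\le\bar w_t(y_t)$ we get $w_t(z_t)\le w_t(y_t)+3h_t$. With $z_0=x_0$, it follows that

$$\sum_t\{w_t(z_t)+\|z_t-z_{t-1}\|\}\le\mathrm{OPT}+\sum_t\{7h_t+\|x_t-x_{t-1}\|\}. \tag{6.2}$$

Since $\theta_t$ is independent of $x_{t-1}$, we have $\mathbf Eh_t=\mathbf E\operatorname{dist}(x_{t-1},a_t^{\theta_t})$. Apply Theorem 5.1 conditionally on all the $\theta_t$. It bounds the expectation of the last sum in (6.2) by $O(L\,\mathbf EC)$. Finally $\mathbf EC\le\mathrm{OPT}$, by (2.4) and $w_t\ge0$ on $\Lambda$.

For the lower bound let $\mathcal F$ consist of the $n$ positive unit vectors, and let the objectives be linear with nonnegative coefficients. This is a metrical task system on the uniform metric with $n$ points. Its randomized competitive ratio is at least $1+\frac12+\dots+\frac1n$ [5]. □

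Randomization is necessary here, since the same example has deterministic ratio $2n-1$ [5].

## 7. Exact Reoptimization

We now show that no logarithmic ratio is possible for $\mathbf P_2$, although a ratio independent of $N$ still exists.

**Theorem 7.1:** *For all large $n$, there is a jump system on $n$ coordinates on which every randomized algorithm for $\mathbf P_2$ has ratio $\Omega(n^{1/8}/\sqrt{\log n})$, even for linear objectives. It can be taken to be the set of integral bases of a polymatroid. For the bases of a suitable transversal matroid on $n$ elements, the same holds with $\Omega(n^{1/12}/\sqrt{\log n})$.*

**Theorem 7.2:** *For every finite jump system, $\mathbf P_2$ has a randomized $O(n^4\log n)$-competitive algorithm and a deterministic $O(n^7)$-competitive algorithm. No bound on their running time is claimed.*

In the construction for Theorem 7.1, each objective prescribes the sums of $x$ along a family of parallel lines in a grid. One hidden vector nearly meets all these prescriptions, after a known correction. The correction changes only at the ends of lines, so the offline planner moves little.

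Proof of Theorem 7.1: Let $p$ be an odd prime, and put

$$M=\lceil2p\ln^2p\rceil,\qquad m=\lceil M\sqrt p\rceil,\qquad\Gamma=\{1,\dots,m\}\times\{1,\dots,mp\}.$$

For $t=1,\dots,p$, a *line of slope $t$* is a nonempty level set of $j-ti$ on the points $(i,j)\in\Gamma$. There are at most $2mp$ lines of each slope.

Let $E=\Gamma\times\{+,-\}$. In each of the two copies of $\Gamma$, and for each $t$, put an arc *of slope $t$* from $v$ to $v+(1,t)$ whenever both lie in $\Gamma$. Its flow is restricted to $[-M,M]$. For each $v\in\Gamma$ put an arc from $(v,-)$ to $(v,+)$, called a *rung*, with flow in $[-1,1]$. Let $\mathcal F$ be the set of vectors $\partial\varphi$, inflow minus outflow, of the integral flows $\varphi$ within these bounds.

Replace each arc with bounds $\pm k$ by $2k$ parallel undirected edges. Then $\mathcal F$ is a translate of the set of indegree vectors of the orientations of this multigraph. That set consists of the integral bases of a polymatroid, and translation does not affect $\mathbf P_2$.

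*The objectives.* Let $\gamma:\mathbf Z\to\{0,\pm1\}$ have period $p$, with $\gamma(0)=0$ and $\gamma(k)=-\gamma(-k)=1$ for $1\le k\le(p-1)/2$. Put $f_t(i,j)=\gamma(j-ti)$, which is constant on lines of slope $t$. Draw independent uniform signs $\varepsilon_1,\dots,\varepsilon_p$. The linear objective of round $t$ has the coefficients

$$c_t((i,j),\pm)=j-ti\mp\tfrac14\varepsilon_tf_t(i,j). \tag{7.1}$$

Its value at $\partial\varphi$ is the sum, over the arcs, of the flow times $c_t(\text{head})-c_t(\text{tail})$. Hence $\partial\varphi$ is optimal if and only if

(i) arcs of slope less than $t$ carry $M$, and arcs of slope greater than $t$ carry $-M$;

(ii) the rung at $v$ carries $\varepsilon_tf_t(v)$ whenever $f_t(v)\ne0$.

Let $o_t=\partial\varphi$ for the flow that satisfies (i) and is zero on the other arcs. It does not depend on the signs. A constant flow along a line contributes to $\partial\varphi$ only at the two ends. Passing from $t$ to $t+1$ changes the flow by $M$ on the lines of two slopes in both copies, so

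$$\|o_{t+1}-o_t\|\le16mpM. \tag{7.2}$$

We start from $x_0=o_1$.

*The online cost.* If $x$ is optimal in round $t$, then

$$\sum_{v\in\Gamma}f_t(v)\{x(v,+)-o_t(v,+)\}=\varepsilon_t\sum_{v\in\Gamma}f_t(v)^2=\varepsilon_tm^2(p-1). \tag{7.3}$$

Indeed, arcs of slope $t$ and rungs with $f_t(v)=0$ contribute nothing to the left side. Since $x_{t-1}$ is independent of $\varepsilon_t$ and $|f_t|\le1$, we get $\mathbf E\|x_t-x_{t-1}\|\ge m^2(p-1)$. Every online algorithm thus has expected cost at least $m^2p(p-1)$.

*The offline cost.* Put $h=\sum_t\varepsilon_tf_t$.

Claim: The sum of $h-\varepsilon_tf_t$ over any run of consecutive points on a line of slope $t$ has absolute value at most $M$.

(Proof of Claim) Let $\omega=\exp(2\pi\sqrt{-1}/p)$ and $\kappa(a)=1/|\sin(\pi a/p)|$ for $a\not\equiv0\pmod p$. The sum of $\omega^{ak}$ over any interval of integers $k$ has modulus at most $\kappa(a)$. Moreover,

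$$\sum_{a=1}^{p-1}\kappa(a)\le p\sum_{a=1}^{(p-1)/2}\frac1a\le p\ln p .$$

On one period, $\gamma$ is the difference of the indicators of two intervals of equal length. Therefore $\gamma(k)=\sum_{a=1}^{p-1}\hat\gamma(a)\omega^{ak}$ with $|\hat\gamma(a)|\le2\kappa(a)/p$. Along a line of slope $t$, the argument of $\gamma$ in $f_{t'}$ advances by $t-t'$. For $t'\neq t$ these differences run through the nonzero residues. The sum in the Claim is thus at most

$$\sum_{a=1}^{p-1}|\hat\gamma(a)|\sum_{t'\ne t}\kappa(a(t-t'))\le2p\ln^2p\le M$$

in absolute value. (End of the proof of Claim)

In round $t$ choose a flow as follows. Satisfy (i), and send $\varepsilon_tf_t(v)$ through the rung at every $v$. On a line $v_1,v_2,\dots$ of slope $t$ in the copy $+$, give the arc leaving $v_k$ the flow $-\sum_{i\le k}(h-\varepsilon_tf_t)(v_i)$. In the copy $-$ use the opposite flow.

By the Claim this flow respects the bounds, so it yields an optimal point $y_t$. Let $\tilde h(v,\pm)=\pm h(v)$. Then $y_t$ agrees with $o_t+\tilde h$ except at the last point of each line of slope $t$, where the difference is at most $M$. Hence $\|y_t-o_t-\tilde h\|\le4mpM$. By (7.2) and $\mathbf E|h(v)|\le\sqrt p$,

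$$\mathbf E\sum_t\|y_t-y_{t-1}\|\le\mathbf E\|\tilde h\|+24mp^2M\le26m^2p^{3/2}. \tag{7.4}$$

Averaging over the signs shows that every randomized algorithm has ratio at least $(p-1)/(26\sqrt p)$. Here $|E|=2m^2p=O(p^4\log^4p)$. Choosing $p$ by Bertrand's postulate and adding coordinates fixed at zero proves the first bound.

For the matroid, replace each vertex of the multigraph by as many elements as its degree. Call a set of elements independent if they can be assigned distinct edges incident to their vertices. This is a transversal matroid on $O(|E|pM)=O(p^6\log^6p)$ elements. Counting the elements of a base at each vertex gives exactly the indegree vectors.

Give each element the coefficient of its vertex. A base is then optimal if and only if its count vector is. The distance between two bases is at least the distance between their count vectors, with equality if the elements at each vertex are used in a fixed order. Both cost estimates therefore carry over, and the ratio is again $\Omega(\sqrt p)$. □

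**Remark 7.3:** In Theorem 6.1, nonnegativity on $\Lambda$ cannot be weakened to nonnegativity on $\mathcal F$. Subtract from each objective (7.1) its minimum over $\mathcal F$, and scale it so that every nonoptimal point costs more than $2N$. Replacing nonoptimal answers by optimal ones then never raises the cost (2.1), so Theorem 7.1 applies. □

For Theorem 7.2 we need one more lemma.

**Lemma 7.4:** *Let $G_1,\dots,G_k$ be optimal sets with a common point. If $c\in\mathcal F$ is within distance $R$ of each $G_i$, then it is within distance $2nR$ of $\bigcap_iG_i$.*

Proof: Let $x\in\bigcap_iG_i$ be closest to $c$, and assume $x\ne c$. The points of $\mathcal F$ in the box $x\vee c$ form a jump system $\mathcal F'$. Let $V$ be the set of vectors $v$ with $1\le\|v\|\le2$ and $x+v\in\mathcal F'$. By Theorem 2.1(a), a linear function that is nonnegative on $V$ is nonnegative at $c-x$. By the theorems of Farkas and Carathéodory,

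$$c-x=\sum_{v\in V}\alpha_vv,\qquad\alpha_v\ge0,$$

with at most $n$ nonzero coefficients. Thus $\alpha_{v^*}\ge\|c-x\|/(2n)$ for some $v^*\in V$.

The point $x+v^*$ is closer to $c$ than $x$ is, so it lies outside some $G_i$. By (2.4) and Lemma 2.3, there is a box $a$ such that $\phi=\operatorname{dist}(\cdot,a)-d(a)$ vanishes on $G_i$ and $\phi(x+v^*)\ge1$. Each $x(e)+v(e)$ lies between $x(e)$ and $c(e)$. Convexity in each coordinate therefore gives

$$\phi(c)-\phi(x)\ge\sum_v\alpha_v\{\phi(x+v)-\phi(x)\}.$$

Since $\phi(x)=0$ and $\phi\ge0$ on $\mathcal F$, we conclude that $R\ge\phi(c)\ge\alpha_{v^*}$. □

Proof of Theorem 7.2: Let $G_t$ be the set of minimizers of $w_t$, and let $\mathrm{OPT}$ be the offline cost. Sellke [19] gives a deterministic online algorithm that, in any $n$-dimensional normed space, chooses a point in each requested convex body and moves at most $n$ times the offline minimum. Apply it to the convex hulls of the $G_t$, starting from $z_0=x_0$. It yields points $z_t$ whose total movement is at most $n\,\mathrm{OPT}$.

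Put $R=n^2+n$. Each $z_t$ is within distance $R$ of $G_t$. Otherwise Lemma 2.5 would apply to the box $b[s]=\lceil z_t[s]\rceil$, and (2.5) would separate $z_t$ from the convex hull of $G_t$.

Our algorithm stays at $x_0$ as long as this point is optimal. After that $\mathrm{OPT}\ge1$, and the algorithm works in phases. At the first round $t_0$ of a phase it chooses $c\in G_{t_0}$ with $\|c-z_{t_0}\|\le R$. For $t\ge t_0$ put

$$X_t=\{x\in G_{t_0}\cap\dots\cap G_t\mid\|x-c\|\le6nR\}.$$

The algorithm fixes an order on $X_{t_0}$ and answers with the first point of $X_t$. If $X_t$ is empty, a new phase begins in round $t$.

Suppose that $X_t$ is empty. Between rounds $t_0$ and $t$, either the offline solution has moved or $z$ has moved by more than $R$. For otherwise $G_{t_0},\dots,G_t$ have a common point and are all within $3R$ of $c$, which contradicts Lemma 7.4. The number of phases is therefore at most $1+\mathrm{OPT}+n\,\mathrm{OPT}/R\le3\,\mathrm{OPT}$.

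A move inside a phase costs $O(n^3)$. Entering a phase costs $O(n^3)$ plus the movement of $z$ since the previous phase began, or since round $0$ for the first phase. It remains to count the moves inside a phase.

If the order is uniformly random, a move occurs in round $t$ with probability $1-|X_t|/|X_{t-1}|$. These probabilities sum to at most $\ln|X_{t_0}|=O(n\log n)$. This gives the ratio $O(n^4\log n)$.

For an arbitrary order, represent $x\in X_{t_0}$ by the incidence vector of $\{(e,x(e))\mid e\in E\}$, in a space of dimension $O(n^4)$. Each $w_t$ is linear in this representation. If $\emptyset\neq X_t\ne X_{t-1}$, then $w_t$ is constant on $X_t$ but not on $X_{t-1}$, so the affine dimension drops. Hence a phase has $O(n^4)$ moves, and the ratio is $O(n^7)$. □

The exact exponent for $\mathbf P_2$ remains open.
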